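# Large-Sample Majorization Is Hard When Only One State of Each Pair Is Flat

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verhagen, Tomamichel and Haapasalo showed that, under conditions on the supports, the two-parameter family of $\alpha$-$z$ relative entropies governs large-sample and catalytic majorization of pairs of flat quantum states. We prove lower bounds for the setting where the first state of each pair is flat and the second is invertible, both being block diagonal with blocks of dimension at most three. Here large-sample and catalytic majorization, exact or asymptotic, are coNP-hard to decide. Moreover, no family of relative entropies given by a formula with finitely many real parameters (more generally, no family of finite VC dimension) determines the optimal conversion rate up to a constant factor. If the first states may be weighted direct sums of pure states, the rate in dimension $d$ is NP-hard to approximate within a factor $d^{1/2-\varepsilon}$. Both hardness results also hold for pairs of invertible states.

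## 1. Introduction

A pair of quantum states $x=(\rho,\sigma)$ *majorizes* a pair $x'=(\rho',\sigma')$, written $x\succeq x'$, if one quantum channel sends $\rho$ to $\rho'$ and $\sigma$ to $\sigma'$. All Hilbert spaces are finite dimensional, and $xy$ denotes the componentwise tensor product of two pairs.

We say that $x$ majorizes $x'$ *in large samples* if $x^n\succeq (x')^n$ for all sufficiently large $n$. It does so *catalytically* if $xc\succeq x'c$ for some pair $c$ of non-orthogonal states. Either relation holds *asymptotically* if it holds with $\rho'$ replaced by states whose fidelity with $\rho'$ is arbitrarily close to $1$. The *optimal conversion rate* $r(x\to x')$ is the supremum of those $r$ for which $x^n\succeq(x')^{\lfloor rn\rfloor}$ for all large $n$.

A *relative entropy* is a $[0,\infty]$-valued function $\mathbb D$ on pairs of states that is monotone under $\succeq$ and additive under tensor products. Each one bounds the rate by $\mathbb D(x)/\mathbb D(x')$. For commuting pairs, the Rényi relative entropies give sufficient conditions as well [1, 2, 3].

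Verhagen, Tomamichel and Haapasalo [4] obtained a non-commutative result of this kind. A state is *flat* if it is a normalized projection. By Jordan's lemma, two flat states decompose jointly as
$$
\rho=\bigoplus_i p_i|\psi_i\rangle\langle\psi_i|,\qquad \sigma=\bigoplus_i q_i|\varphi_i\rangle\langle\varphi_i| .\tag{1}
$$
Let $\mathcal F$ be the class of non-orthogonal pairs of this form. Suppose that $x,x'\in\mathcal F$, and that the two vectors of $x$ are parallel in no block and are non-zero and orthogonal in some block. Then [4, Theorem 5] states that
$$
r(x\to x')=\inf\left\{\frac{D_{\alpha,z}(\rho\|\sigma)}{D_{\alpha,z}(\rho'\|\sigma')}\;\middle|\;0<\alpha<1,\ z>\max\{\alpha,1-\alpha\}\right\},\tag{2}
$$
where $D_{\alpha,z}(\rho\|\sigma)=\frac1{\alpha-1}\log\operatorname{tr}\big[(\sigma^{\frac{1-\alpha}{2z}}\rho^{\frac\alpha z}\sigma^{\frac{1-\alpha}{2z}})^z\big]$.

Passing from commuting pairs to $\mathcal F$ thus costs one extra parameter. One might hope that a slightly larger class costs only a few more. We show that this fails when purity is dropped for just one of the two states. Let $\mathcal G$ be the class of pairs that, in some orthonormal basis, have the form
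$$
\rho=\bigoplus_i p_i|\psi_i\rangle\langle\psi_i|,\qquad \sigma=\bigoplus_i q_i\sigma_i,\tag{3}
$$
with $\sigma$ invertible and all blocks of dimension at most three. These pairs have nested supports, unlike the input pairs in (2). Nested supports alone cause no difficulty, since a pair in $\mathcal F$ with nested supports commutes.

In computational statements, states are matrices with rational entries written in binary. We write $\operatorname{ind}(G)$ for the largest size of an independent set in a graph $G$.

**Theorem 1.** *Given a graph $G$ on $N\ge2$ vertices and $k\in\{1,\dots,N\}$, one can construct in polynomial time pairs $x=(\rho,\sigma)$ and $x'=(\rho',\sigma')$ in $\mathcal G$, with $\rho$ and $\rho'$ flat, such that the following are equivalent:*

1. *$\operatorname{ind}(G)\le k$.*
2. *$x$ majorizes $x'$ in large samples.*
3. *$x$ majorizes $x'$ catalytically.*
4. *$x$ majorizes $x'$ asymptotically in large samples.*
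5. *$x$ majorizes $x'$ asymptotically with a catalyst.*

*In particular, each of the relations 2–5 is coNP-hard to decide on such pairs.*

For comparison, single-shot majorization is a semidefinite feasibility problem. We also show that the rate is hard to approximate on $\mathcal G$ (Theorem 2). Without any complexity assumption, every finite-parameter analogue of (2) is wrong by an unbounded factor (Theorem 3). The hardness persists when all four states are invertible (Theorem 4).

Several results have appeared since [4]. Haapasalo [5] used Fritz's Vergleichsstellensatz [6] to write general relative entropies as barycentres of extremal ones. Rubboli [7] found a one-parameter formula for the rate from a commuting pair to an arbitrary pair, each with coinciding supports. Closest to the present work, Roy [8] classified the additive monotone extensions of the Rényi relative entropies to invertible states through complex interpolation. He also considers which of the resulting bounds on exact conversion can be discarded. It is therefore known that there are far more relative entropies than the $\alpha$-$z$ family. Our results show that this abundance cannot be avoided even approximately, already on $\mathcal G$, and that no classification yields an efficient test unless P = NP. We are not aware of an earlier hardness result for these problems.

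The proofs use $N$ qubit pairs on which a monotone homomorphism can take almost independently prescribed values. These pairs behave like free non-negative variables, so comparing polynomials in them amounts to polynomial optimization. This is an efficient, many-variable counterpart of the Stone–Weierstrass argument in [4, Theorem 4], which goes back to Strassen. The catalysts come from Pólya's theorem on positive forms, used as in copositive programming [9, 10]. To turn ratios of homomorphisms into rates we use erasure, a device also employed in [5, 8].

Section 2 states the remaining results, and Section 3 collects background material. Section 4 constructs the homomorphisms and the pairs. The theorems are derived in Section 5.

## 2. The Main Results

To *approximate* a number $r$ *within a factor* $F$ means to output a number in $[r/F,r]$.

**Theorem 2.** *Given a graph $G$ on $N\ge 2$ vertices, one can construct in polynomial time pairs $x,x'\in\mathcal G$ of dimension at most $4N^2+2$ such that*
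$$
\frac1{\operatorname{ind}(G)}\le r(x\to x')\le\frac{1+1/N}{\operatorname{ind}(G)} .
$$
*Thus $\operatorname{ind}(G)=\lceil 1/r(x\to x')\rceil$. For every $\varepsilon\in(0,1/2)$, it is NP-hard to approximate the rate between pairs in $\mathcal G$ of dimension at most $d$ within a factor $d^{1/2-\varepsilon}$.*

A family $\mathcal D$ of relative entropies predicts the rate
$$
r_{\mathcal D}(x\to x'):=\sup\{r\ge0\mid \mathbb D(x)\ge r\,\mathbb D(x')\text{ for all }\mathbb D\in\mathcal D\}\ \ge\ r(x\to x').
$$
We call $\mathcal D$ *tame* if the sets
$$
\{x\text{ a pair of states on }\mathbb C^6\mid \mathbb D(x)>\xi\},\qquad \mathbb D\in\mathcal D,\ \xi\in\mathbb R,\tag{4}
$$
form a class of finite VC dimension. This means that there is a bound on the size of a finite set all of whose subsets are cut out by the class.

Tameness makes precise what we mean by a formula with finitely many parameters. Suppose that $\mathcal D=\{\mathbb D_\theta\}$ with $\theta$ in a subset of $\mathbb R^k$, and that $(\theta,x)\mapsto \mathbb D_\theta(x)$ on $\mathbb C^6$ is first-order definable in the real field with exponentiation. Then $\mathcal D$ is tame, because this structure is o-minimal [11] and definable families in o-minimal structures have finite VC dimension [12]. This covers all finite expressions in matrix products, powers, logarithms, exponentials, traces, limits and finite-dimensional optimizations. For example, the monotone $\alpha$-$z$, geometric and log-Euclidean relative entropies, with their limits and in both orders of the arguments, together form a tame family.

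**Theorem 3.** *Let $\mathcal D$ be a tame family of relative entropies and let $C\geq1$. There are $x,x'\in\mathcal G$ with flat first states such that*
$$
r_{\mathcal D}(x\to x')>C\,r(x\to x')>0 .
$$

The last theorem concerns the setting of [8].

**Theorem 4.** *Consider pairs of invertible states that are jointly block diagonal, in some basis, with blocks of dimension at most three. On these pairs, each of the relations 2–5 of Theorem 1 is coNP-hard to decide. For every $\varepsilon\in(0,1/2)$, it is NP-hard to approximate the rate in dimension at most $d$ within a factor $d^{1/2-\varepsilon}$.*

**Remark 5.** In contrast, (2) can be approximated efficiently. Assume $\rho'\neq\sigma'$. Let the numbers $p_i$, $q_i$ and $F_i=|\langle\psi_i|\varphi_i\rangle|^2$ of both pairs have total bit length $L$. The coordinates $a=\alpha/z$ and $b=(1-\alpha)/z$ range over the unit square, and
$$
f(a,b):=\tfrac{1-\alpha}{z}D_{\alpha,z}(\rho\|\sigma)=\min_w\Big\{aD(w\|p)+bD(w\|q)-\sum_iw_i\log F_i\Big\}.
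$$
Here $D$ is the Kullback–Leibler divergence, and $w$ runs over distributions on $\{i\mid p_iq_iF_i>0\}$. Define $f'$ in the same way from $x'$.

Both functions are non-decreasing and $O(L)$-Lipschitz, and $f\ge2^{-L}$. Round $a$ and $b$ up to powers of $1+\delta$ that are at least $\delta2^{-cL}$, for a large constant $c$. This increases $f$ by a factor at most $1+2\delta$ and does not decrease $f'$. On this grid, $f'(a,b)\ge\min\{a,b\}f'(1,1)\ge\delta 2^{-O(L)}$, so polynomially many digits suffice to evaluate $f/f'$. Hence (2) can be approximated within $1+O(\delta)$ in time polynomial in $L$ and $1/\delta$.

## 3. Mathematical Background

### 3.1. Pairs and Catalysts

We also use unnormalized pairs $(A,B)$ of positive semidefinite operators. They form a semiring under the componentwise direct sum $\boxplus$ and the tensor product. A scalar factor multiplies both operators, while $(1,\kappa)(A,B)=(A,\kappa B)$.

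Two pairs are *equivalent* if each majorizes the other. Permuting blocks or tensor factors gives an equivalent pair, and so does splitting a block into proportional copies. Thus a polynomial with non-negative coefficients can be evaluated on pairs, and the result is well defined up to equivalence.

A pair $(A,B)$ is *dominated* if $\operatorname{supp}A\subseteq\operatorname{supp}B$. Channels preserve this property. Inverses and logarithms are taken on supports.

For $\gamma\in(0,1)$, let $u_\gamma:=(1,\gamma)\boxplus(0,1-\gamma)$. The following facts are standard; compare [13, 14].

**Lemma 6.** *Let $x=(\rho,\sigma)$ and $x'=(\rho',\sigma')$ be pairs of states.*

*(a) If a completely positive trace non-increasing map $\mathcal T$ satisfies $\mathcal T(\rho)=\rho'$ and $\mathcal T(\sigma)\le\sigma'$, then $x\succeq x'$.*

*(b) If $\sigma$ has weight at least $1-\gamma$ on $\ker\rho$, then $x\succeq u_\gamma$. If $\gamma^\ell\rho'\le\sigma'$, then $u_\gamma^\ell\succeq x'$.*

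*Proof.* For (a), use the channel $X\mapsto\mathcal T(X)+(\operatorname{tr}X-\operatorname{tr}\mathcal T(X))\chi$, where $\chi$ is a state of which $\sigma'-\mathcal T(\sigma)$ is a multiple. Both claims in (b) follow from (a): project onto the support of the first input state, and on success prepare the first output state. ∎

The definition of catalytic majorization allows any non-orthogonal catalyst. For dominated inputs, this freedom does not help.

**Lemma 7.** *If a dominated pair of states $x$ majorizes $x'$ catalytically, then it does so with a dominated catalyst, and $x'$ is dominated.*

*Proof.* Let the channel $\mathcal C$, with Stinespring isometry $V$ and environment $\mathcal E$, perform the conversion with catalyst $(\tau,\omega)$. Let $\Pi_\tau,\Pi_\omega$ be the support projections and put $\gamma=\|\Pi_\omega\Pi_\tau\|>0$. Let $\mathcal M$ be the eigenspace of $\Pi_\tau\Pi_\omega\Pi_\tau$ for the eigenvalue $\gamma^2$. Then $U=\gamma^{-1}\Pi_\omega$ is an isometry on $\mathcal M$. We suppress identity factors.

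Take a unit vector $\xi\in\operatorname{supp}\rho\otimes\mathcal M$. Then $V\xi\in\operatorname{supp}\rho'\otimes\operatorname{supp}\tau\otimes\mathcal E$. Since $x$ is dominated, $U\xi\in\operatorname{supp}(\sigma\otimes\omega)$, so $VU\xi$ is fixed by $\Pi_\omega$. Therefore
$$
\gamma=\langle U\xi,\xi\rangle=\langle VU\xi,\Pi_\omega V\xi\rangle\le\|\Pi_\omega V\xi\|\le\gamma .
$$
Equality forces $V\xi\in\operatorname{supp}\rho'\otimes\mathcal M\otimes\mathcal E$ and $VU\xi=UV\xi$.

For $X\ge0$ supported in $\mathcal M$, the inequality $X\le\tau$ is equivalent to $X^{1/2}\tau^{-1}X^{1/2}\le I$. It is therefore equivalent to $X\le\tau_0:=(\Pi_{\mathcal M}\tau^{-1}\Pi_{\mathcal M})^{-1}$. Likewise, $\rho'\otimes\tau_0$ is the largest positive operator below $\rho'\otimes\tau$ that is supported in $\operatorname{supp}\rho'\otimes\mathcal M$. Hence $\mathcal C(\rho\otimes\tau_0)\le\rho'\otimes\tau_0$, and comparing traces gives equality. The relation $VU\xi=UV\xi$ now yields
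$$
\mathcal C(\rho\otimes U\tau_0U^*)=\rho'\otimes U\tau_0U^* .
$$
So $c=(U\tau_0U^*/\operatorname{tr}\tau_0,\omega)$ is a dominated catalyst. As $xc$ is dominated, so is $x'c$, and hence so is $x'$. ∎

### 3.2. Quadratic Forms

A *form* is a polynomial $P(t)=\sum_{i,j=1}^NP_{ij}t_it_j$ with $P_{ij}=P_{ji}\ge0$. Inequalities between forms are entrywise. Put
$$
Q(t):=(t_1+\dots+t_N)^2,\qquad \nu(P):=\min\Big\{P(t)\;\Big|\; t\ge0,\ \sum_jt_j=1\Big\}.
$$
We write $\mathbf 1_S$ for the indicator vector of $S\subseteq[N]:=\{1,\dots,N\}$, and $\mathbf 1:=\mathbf 1_{[N]}$.

For a graph $G$, let $P_G$ be the form whose matrix is the adjacency matrix plus the identity. The Motzkin–Straus theorem [15] states that
$$
\nu(P_G)=1/\operatorname{ind}(G).\tag{5}
$$
Deciding whether $\operatorname{ind}(G)>k$ is NP-complete. For every $\varepsilon>0$, approximating $\operatorname{ind}(G)$ within $N^{1-\varepsilon}$ is NP-hard [16].

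We need the following effective case of Pólya's theorem [9, 10].

**Lemma 8.** *Let $m\in\mathbb N$. If $P_{jj}\le m$ for all $j$ and $\nu(P)\ge1+1/m$, then $(t_1+\dots+t_N)^{m^2}(P-Q)$ has non-negative coefficients.*

*Proof.* Put $K=m^2$. The coefficient of $t_1^{n_1}\cdots t_N^{n_N}$, where $\sum_jn_j=K+2$, is $K!/\prod_jn_j!$ times
$$
P(n)-Q(n)-\sum_j(P_{jj}-1)n_j\ \ge\ \frac{(K+2)^2}{m}-m(K+2)\ \ge\ 0 .\qquad∎
$$

## 4. Analyzing the Semiring of Dominated Pairs

### 4.1. A Family of Monotone Homomorphisms

Let $\mu=(\mu_s)$ be a finitely supported non-negative measure on $[0,1]$ with $\sum_s(1-s)\mu_s=1$, and put $\beta=\sum_ss\mu_s$. For a dominated pair, define
$$
\Phi_\mu(A,B):=\operatorname{tr}\exp\Big(\sum_s\mu_s\log\Gamma_s\Big),\qquad \Gamma_s:=A^{1/2}B^{-s}A^{1/2}.\tag{6}
$$
The operators $\Gamma_s$, the exponential and the trace are all taken on $\operatorname{supp}A$. In particular $\Phi_\mu(0,B)=0$.

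Clearly $\Phi_\mu$ is additive under direct sums and multiplicative under tensor products. For scalars $p,q>0$ and a unit vector $\psi$,
$$
\Phi_\mu(p,q)=p^{1+\beta}q^{-\beta},\qquad \Phi_\mu(|\psi\rangle\langle\psi|,B)=\prod_s\langle\psi|B^{-s}|\psi\rangle^{\mu_s}.\tag{7}
$$

A point mass $\mu$ gives the sandwiched Rényi quantity. The product in (7) parallels the measure-indexed classical conditional entropies of [17]. On invertible states, the resulting relative entropies fall under the classification in [8]. Since we need singular $A$, we prove monotonicity directly, by two applications of Petz's relative modular operator method [18]. The first application is close to Wilde's argument in [19].

**Proposition 9.** *If $(A,B)$ is dominated and $(A,B)\succeq(A',B')$, then $\Phi_\mu(A,B)\ge\Phi_\mu(A',B')$.*

*Proof.* Let $J$ be a contraction and let $\Delta,\Delta'$ be positive definite. Hansen's inequality [20] and the Löwner–Heinz theorem give
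$$
J^*\Delta'J\le\Delta\quad\Longrightarrow\quad J^*(\Delta')^sJ\le\Delta^s\quad\text{for }0\le s\le1.\tag{8}
$$

We may assume that $A\ne0$ and, after restricting to supports, that $B$ and $B'$ are invertible on $\mathcal H$ and $\mathcal H'$. Let $E_k$ be Kraus operators of the channel, and let $\mathcal S,\mathcal S'$ be the supports of $A,A'$. Since $E_k\mathcal S\subseteq\mathcal S'$, the operators $L_k=(A')^{-1/2}E_kA^{1/2}:\mathcal S\to\mathcal S'$ satisfy
$$
\sum_kL_kL_k^*=I,\qquad\sum_kL_k^*A'L_k=A .
$$
Fix an invertible state $\chi'$ on $\mathcal S'$. By these identities, $\chi=\sum_kL_k^*\chi'L_k$ is an invertible state on $\mathcal S$.

For $X:\mathcal S\to\mathcal H$, put $J(X)=\sum_kE_kXL_k^*$. For any $Y:\mathcal S'\to\mathcal H'$, the Cauchy–Schwarz inequality for the Hilbert–Schmidt inner product gives
$$
|\langle Y,J(X)\rangle|=\Big|\sum_k\langle YL_k,E_kX\rangle\Big|\le\|Y\|_2\|X\|_2
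$$
and
$$
\begin{aligned}
|\langle Y,(B')^{-1/2}J(X)(\chi')^{1/2}\rangle|&=\Big|\sum_k\big\langle B^{1/2}E_k^*(B')^{-1/2}Y,\ B^{-1/2}XL_k^*(\chi')^{1/2}\big\rangle\Big|\\
&\le\|Y\|_2\,\|B^{-1/2}X\chi^{1/2}\|_2 .
\end{aligned}
$$
So (8) applies to $\Delta(X)=B^{-1}X\chi$ and its primed analogue. Let $\Lambda(Z)=\sum_kL_kZL_k^*$, a unital completely positive map. Since $J(A^{1/2}Z)=(A')^{1/2}\Lambda(Z)$, we obtain, for all operators $Z$ on $\mathcal S$,
$$
\operatorname{tr}\big[\Lambda(Z)^*\Gamma'_s\Lambda(Z)(\chi')^s\big]\le\operatorname{tr}\big[Z^*\Gamma_sZ\chi^s\big].\tag{9}
$$

Next, $Z\chi^{1/2}\mapsto\Lambda(Z)(\chi')^{1/2}$ is a contraction, by the Schwarz inequality $\Lambda(Z)^*\Lambda(Z)\le\Lambda(Z^*Z)$. By (9), it satisfies the hypothesis of (8) for $\Delta(X)=\Gamma_sX\chi^{s-1}$ and its primed analogue. Apply (8) with an exponent $\theta\in[0,1]$ and evaluate at $\chi^{1/2}$:
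$$
\operatorname{tr}\big[(\Gamma'_s)^\theta(\chi')^{1-\theta(1-s)}\big]\le\operatorname{tr}\big[\Gamma_s^\theta\,\chi^{1-\theta(1-s)}\big].
$$
Both sides equal $1$ at $\theta=0$. Differentiating there gives
$$
\operatorname{tr}[\chi'\log\Gamma'_s]+(1-s)H(\chi')\le\operatorname{tr}[\chi\log\Gamma_s]+(1-s)H(\chi),
$$
where $H$ is the von Neumann entropy. Multiply by $\mu_s$ and sum over $s$. The claim follows from the Gibbs variational principle
$$
\log\Phi_\mu(A,B)=\max_\chi\Big\{H(\chi)+\sum_s\mu_s\operatorname{tr}[\chi\log\Gamma_s]\Big\},\tag{10}
$$
in which the maximum over states on $\mathcal S$ is attained at an invertible state. ∎

For the asymptotic relations we need stability under perturbations of a pure state.

**Lemma 10.** *Let $R^{-1}I\le B\le RI$, let $\psi$ be a unit vector, and let $A\ge0$ satisfy $\|A-|\psi\rangle\langle\psi|\|\le\epsilon\le1/2$. Then*
$$
\Phi_\mu(A,B)\ge e^{-5(1+\beta)R^2\sqrt\epsilon}\,\Phi_\mu(|\psi\rangle\langle\psi|,B).
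$$

*Proof.* We have $\|A^{1/2}\psi\|^2\ge1/2$. Let $\phi$ be the normalization of $A^{1/2}\psi$. Fix $s$ and put $g=\langle\psi|B^{-s}|\psi\rangle\ge1/R$. From $\Gamma_s\ge A/R$ we get $\langle\phi|\Gamma_s^{-1}|\phi\rangle\le2R$.

The vector $w=B^{-s}A\psi-g\psi$ satisfies $\|w\|\le2R$ and $|\langle\psi|w\rangle|\le R\epsilon$. Since $(\Gamma_s-g)A^{1/2}\psi=A^{1/2}w$,
$$
\|(\Gamma_s-g)\phi\|^2\le2\langle w|A|w\rangle\le10R^2\epsilon .
$$
The scalar inequality $|\log(v/g)|\le|v-g|/\sqrt{vg}$ and Cauchy–Schwarz now give
$$
|\langle\phi|\log\Gamma_s|\phi\rangle-\log g|\le(10R^2\epsilon)^{1/2}(2R^2)^{1/2}\le5R^2\sqrt\epsilon .
$$
Use (10) with $\chi=|\phi\rangle\langle\phi|$, together with (7) and $\sum_s\mu_s=1+\beta$. ∎

### 4.2. Independent Qubit Pairs

For $N\ge2$, fix the constants
$$
M=N+1,\qquad m=100N^3,\qquad \eta=\frac{N^2}m=\frac1{100N},\qquad\beta=\frac1m,\qquad\lambda=m^m .
$$
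For $j\in[N]$, define the qubit pair $y_j=(|\psi_j\rangle\langle\psi_j|,B_j)$ by
$$
|\psi_j\rangle=\frac{|0\rangle+\lambda^{-Mj}|1\rangle}{\sqrt{1+\lambda^{-2Mj}}},\qquad B_j=\lambda^{2(M-j)^2}\begin{pmatrix}1&0\\0&\lambda^{-2M^2}\end{pmatrix}.\tag{11}
$$
Both matrices of $y_j$ are rational. With $b:=2\lambda^{2M^2}$, we have $\operatorname{tr}B_j\le b$ and $B_j\ge b^{-1}I$.

**Lemma 11.** *For every $e\in[0,1]^N$, there is a measure $\mu$ as in Section 4.1 with $\sum_ss\mu_s=\beta$ and*
$$
4^{-\beta}\,m^{-2e_j}\le\Phi_\mu(y_j)\le4^\beta\,m^{-2e_j}\qquad\text{for all }j\in[N].
$$

*Proof.* Set $e_0=e_M=0$. Define $h_j=\frac\beta M\big((M-j)^2-e_j\big)$ for $0\le j\le M$, and $h_{M+1}=0$. For $1\le i\le M$, let $w_i=h_{i-1}-2h_i+h_{i+1}$. Then
$$
w_i=\tfrac\beta M(2-e_{i-1}+2e_i-e_{i+1})\ge0\quad(i<M),\qquad w_M=\tfrac\beta M(1-e_N)\ge0 .
$$
Moreover $h_j=\sum_iw_i(i-j)_+$, because both sides have the same second differences and vanish at $j=M$ and $j=M+1$. In particular,
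$$
\sum_i\frac iM\,w_i=\frac{h_0}M=\beta,\qquad\sum_iw_i=h_0-h_1\le2\beta .
$$
Let $\mu$ have mass $w_i$ at $i/M$ and mass $1+\beta-\sum_iw_i\geq 0$ at $0$. This measure has the required moments. By (11),
$$
\langle\psi_j|B_j^{-i/M}|\psi_j\rangle=\lambda^{-2(M-j)^2i/M}\;\frac{1+\lambda^{2M(i-j)}}{1+\lambda^{-2Mj}} ,
$$
and the fraction is within a factor $2$ of $\lambda^{2M(i-j)_+}$. By (7), $\Phi_\mu(y_j)$ is therefore within a factor $2^{2\beta}$ of
$$
\lambda^{-2\beta(M-j)^2+2Mh_j}=\lambda^{-2\beta e_j}=m^{-2e_j}.\qquad∎
$$

### 4.3. Encoding Quadratic Forms

Put $K=m^2$ and $\kappa=\frac12b^{-2K-2}$, and let $W\ge m^2$ be an integer. We will use $W=m^2$ and $W=m/\kappa$. All these constants have bit length polynomial in $N$.

Call a non-zero form $P$ *admissible* if its entries are at most $m$. Then $P(\mathbf 1)\le\eta W$. Writing $P(y)=\boxplus_{i,j}P_{ij}\,y_iy_j$, define pairs of states
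$$
x_P:=\frac1W\Big[(1,\kappa)P(y)\ \boxplus\ \big(W-P(\mathbf 1)\big)(1,1)\ \boxplus\ (0,\zeta_P)\Big],\tag{12}
$$
$$
x':=\frac1W\Big[(1,2\kappa)Q(y)\ \boxplus\ (W-N^2)(1,1)\ \boxplus\ (0,\zeta')\Big].\tag{13}
$$
Here $\zeta_P$ and $\zeta'$ normalize the second states. Since $2\kappa b^2\le1/2$, we have $\zeta_P\ge P(\mathbf 1)/2$ and $\zeta'\ge N^2/2$. Blocks with $P_{ij}=0$ are omitted. We call the three kinds of blocks *active*, *blank* and *null*.

These pairs have dimension at most $4N^2+2$, and they lie in $\mathcal G$. Indeed, $B_i\otimes B_j$ has only three distinct eigenvalues. The projections of $\psi_i\otimes\psi_j$ onto its eigenspaces span a three-dimensional subspace that is invariant under both operators of $y_iy_j$.

If $P$ is rational, splitting the blocks into proportional copies gives an equivalent pair in $\mathcal G$ with a flat first state. The same holds for $x'$.

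**Lemma 12.** *Let $P$, $P_1,\dots,P_k$ and $P_1+\dots+P_k$ be admissible. If $P\le(1-\eta)(P_1+\dots+P_k)$, then $x_{P_1}\cdots x_{P_k}\succeq x_P$. For $k=1$, it suffices that $P\le P_1$.*

*Proof.* Consider a block of the product in which one factor is active and all others are blank. It equals that active block times a scalar, which is at least $1-\sum_lP_l(\mathbf 1)/W\ge1-\eta$ and equals $1$ if $k=1$. Suitable fractions of these blocks therefore supply the active blocks of $x_P$ exactly.

Discard all blocks with a null factor, and trace out everything that remains into the blank block. The first state is then reproduced exactly. Since $\kappa b^2\le1$, each block that was traced out has no more weight in the second state than in the first. So Lemma 6(a) applies. ∎

The next two propositions show that convertibility of $x_P$ into $x'$ is essentially decided by whether $\nu(P)$ exceeds $1$.

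**Proposition 13.** *Let $P$ be admissible with $\nu(P)\ge1+1/m$. Then $x_P$ majorizes $x'$ catalytically. Moreover, $x_P^n\succeq(x')^n$ for all $n\ge n_0:=\ell^2+\ell$, where $\ell=\lceil4mW\log(1/\kappa)\rceil$.*

*Proof.* Let $c=(C_1,C_2):=(y_1\boxplus\dots\boxplus y_N)^K$. Then $\operatorname{tr}C_1=N^K$ and $C_1\le I\le b^KC_2$. By Lemma 8, $R(t)=(t_1+\dots+t_N)^K(P-Q)(t)$ has non-negative coefficients. Hence $Wx_Pc$ is equivalent to
$$
(1,\kappa)Q(y)c\ \boxplus\ (1,\kappa)R(y)\ \boxplus\ \big(W-P(\mathbf 1)\big)c\ \boxplus\ (0,\zeta_P)c .\tag{14}
$$

Put $g=P(\mathbf 1)-N^2\ge1/m$. The first operator of $R(y)$ has trace $N^Kg$, and the second has trace at most $b^{K+2}N^Kg$. Trace out the second summand of (14) and prepare the state $C_1/N^K$. This yields a pair $(gC_1,Y)$ with
$$
Y\le\kappa b^{K+2}gC_1\le\kappa b^{2K+2}gC_2=\tfrac12gC_2 .
$$
Merge this pair with the third summand, keep the first summand, and discard the fourth.

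Compare the result with $Wx'c$, using (13). The first operators agree. The second operator of the result is at most $\gamma:=1-1/(2mW)$ times that of $Wx'c$. Both statements remain true after normalizing $C_1$ and $C_2$ to states $\tau$ and $\omega$. With $\bar c=(\tau,\omega)$, Lemma 6(a) gives
$$
x_P\,\bar c\ \succeq\ x'\,\bar c\,u_\gamma .\tag{15}
$$
Discarding $u_\gamma$ proves the first claim.

The null block of $x_P$ has weight at least $1/(2W)$, so $x_P\succeq u_\gamma$ by Lemma 6(b). The bounds on $B_j$ give $\kappa^2\tau\le\omega$ and $\kappa^2\rho'\le\sigma'$, where $x'=(\rho',\sigma')$. Since $\gamma^\ell\le\kappa^2$, the pair $u_\gamma^\ell$ majorizes both $\bar c$ and $x'$. For $n\ge\ell^2+\ell$, repeated use of (15) now gives
$$
x_P^n\ \succeq\ x_P^{n-\ell}\,\bar c\ \succeq\ (x')^{n-\ell}u_\gamma^{n-\ell}\ \succeq\ (x')^n.\qquad∎
$$

**Proposition 14.** *For every non-empty $S\subseteq[N]$, there is a homomorphism $\Phi=\Phi_\mu$ with the following properties.*

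*(a) We have $1\le W(\Phi(x')-1)\le N^2/\kappa$. For every admissible $P$,*
$$
\frac{\Phi(x_P)-1}{\Phi(x')-1}\le(1+4\eta)\frac{P(\mathbf 1_S)+\eta}{|S|^2}.
$$

*(b) If $W=m/\kappa$, then $r(x_P\to x')\le(1+6\eta)\big(P(\mathbf 1_S)+\eta\big)/|S|^2$ for every admissible $P$.*

*(c) Let $(\rho',\sigma')$ be equivalent to $x'$. If $(\tilde\rho,\sigma')$ is a dominated pair of states and $W\|\tilde\rho-\rho'\|_1\le\epsilon\le1/2$, then $\Phi(\tilde\rho,\sigma')\ge e^{-10\kappa^{-4}\sqrt\epsilon}\,\Phi(x')$.*

*Proof.* Take $\mu$ from Lemma 11 with $e=\mathbf 1-\mathbf 1_S$, and put $t_j=\Phi(y_j)$.

(a) By (7), (12) and (13),
$$
W(\Phi(x_P)-1)=\kappa^{-\beta}P(t)-P(\mathbf 1),\qquad W(\Phi(x')-1)=(2\kappa)^{-\beta}Q(t)-N^2 .
$$
The terms of $P(t)$ with an index outside $S$ sum to at most $N^2\cdot m\cdot16^\beta m^{-2}=16^\beta\eta$. Hence
$$
W(\Phi(x_P)-1)\le(16/\kappa)^\beta\big(P(\mathbf 1_S)+\eta\big).
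$$
Next, $16^{-\beta}|S|^2\le Q(t)\le16^\beta N^2$. Also $(32\kappa)^{-\beta}\ge\lambda^\beta=m=N^2/\eta$. Therefore
$$
1\le(1-\eta)(32\kappa)^{-\beta}|S|^2\le W(\Phi(x')-1)\le(8/\kappa)^\beta N^2\le N^2/\kappa .
$$
It remains to note that $512^{\beta}\le1+7/m\le1+2\eta$ and $(1+2\eta)/(1-\eta)\le1+4\eta$.

(b) By Proposition 9, the rate is at most $\log\Phi(x_P)/\log\Phi(x')$. By (a), $\Phi(x')-1\le\eta$. The claim follows from (a) and $v/(1+v)\le\log(1+v)\le v$.

(c) Apply a channel taking $(\rho',\sigma')$ to $x'$, and then pinch to the blocks of (13). Neither $\Phi$ nor the trace distance increases. The operators $2\kappa B_i\otimes B_j$ have spectrum in $[\kappa^2,1]$. So Lemma 10 with $R=\kappa^{-2}$ applies, after rescaling, to each active block and to the blank block. The null block contributes a non-negative amount. ∎

## 5. Deriving the Main Results

Whenever a graph $G$ is given, we put $a=\operatorname{ind}(G)$ and let $S$ be an independent set of size $a$, so that $P_G(\mathbf 1_S)=a$. We take $\Phi$ from Proposition 14 for this $S$. The pairs that we construct depend on neither $S$ nor $a$.

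### 5.1. Exact and Asymptotic Majorization

*Proof of Theorem 1.* Take $W=m^2$, $P=(k+\frac12)P_G$ and $x=x_P$. The block weights of the first states of $x$ and $x'$ are multiples of $1/(2W)$. Splitting the blocks therefore makes both first states flat, in polynomial dimension. The matrices can be written down in polynomial time.

If $a\le k$, then (5) gives $\nu(P)\ge1+1/(2k)\ge1+1/m$. Proposition 13 yields relations 2 and 3, and these imply 4 and 5.

For any $k$, Proposition 14(a) gives
$$
\frac{\Phi(x)-1}{\Phi(x')-1}\le(1+6\eta)\,\frac{k+1/2}{a}.\tag{16}
$$
If $a\ge k+1$, the right-hand side is less than $1$, so $\Phi(x)<\Phi(x')$.

Suppose that $x$ majorizes $(\tilde\rho,\sigma')$ in large samples or catalytically. Then $(\tilde\rho,\sigma')$ is dominated and $\Phi(\tilde\rho,\sigma')\le\Phi(x)$. In the first case this follows from Proposition 9 and multiplicativity. In the second we also use Lemma 7 and the positivity of $\Phi$ on dominated pairs of states. When $a\geq k+1$, Proposition 14(c) now shows that $\tilde\rho$ cannot approach $\rho'$ in trace norm, and hence not in fidelity. So relations 2–5 all fail. ∎

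### 5.2. Optimal Conversion Rate

*Proof of Theorem 2.* Take $W=m/\kappa$, $P=(1+3\eta)P_G$ and $x=x_P$. By Lemma 12, $x^a\succeq x_{(1-\eta)aP}$. By (5),
$$
\nu\big((1-\eta)aP\big)=(1-\eta)(1+3\eta)\ge1+1/m .
$$
Proposition 13 gives $x^{an}\succeq(x')^n$ for all large $n$, so the rate is at least $1/a$. By Proposition 14(b), it is at most
$$
\frac{(1+6\eta)(1+4\eta)}a\le\frac{1+1/N}a .
$$

The dimension is at most $d=4N^2+2$, and $d^{1/2-\varepsilon}\le N^{1-\varepsilon}$ for large $N$. The hardness of approximation therefore follows from that of $\operatorname{ind}(G)$. ∎

### 5.3. Families with Finitely Many Parameters

*Proof of Theorem 3.* Let $N$ be large and even, and take $W=m/\kappa$. For $S\subseteq[N]$ with $|S|=N/2$, let $x_S$ be the pair (12) associated with the form
$$
\frac1N\sum_{j\in S}t_j^2+4N\sum_{j\notin S}t_j^2 .
$$
By Lemma 6(b), a power of $x_S$ majorizes $x'$. Together with Proposition 14(b), this gives $0<r(x_S\to x')\le4/N^2$.

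Passing to equivalent pairs with flat first states changes neither $r$ nor $r_{\mathcal D}$. So if the theorem fails, then for each such $S$ there is $\mathbb D\in\mathcal D$ with
$$
\mathbb D(x_S)<\xi:=\frac{5C}{N^2}\,\mathbb D(x').
$$
In particular $\mathbb D(x_S)$ is finite, and hence $0<\mathbb D(x')<\infty$.

Let $v_j$ be the pair (12) associated with $4Nt_j^2$. It acts on $\mathbb C^6$ and does not depend on $S$. Define
$$
T:=\{j\in[N]\mid\mathbb D(v_j)>\xi\}.
$$
For $j\notin S$, Lemma 12 gives $x_S\succeq v_j$. Hence $T\subseteq S$.

We claim that $T$ is large. Take $4N|T|$ copies of $x_S$, and convert each by Lemma 12 into the pair associated with $\frac1N\sum_{j\in T}t_j^2$. Add one copy of $v_j$ for each $j\notin T$. The forms of these pairs sum to the admissible form
$$
P=4|T|\sum_{j\in T}t_j^2+4N\sum_{j\notin T}t_j^2,\qquad\text{with}\quad\nu(P)=\Big(\sum_jP_{jj}^{-1}\Big)^{-1}\ge2 .
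$$
By Lemma 12 and Proposition 13, the product of these pairs majorizes $x'$ in large samples. Thus $\mathbb D(x')\le(4N|T|+N)\xi$, which means
$$
|T|\ge\frac N{20C}-\frac14 .
$$

A fixed set $T$ is contained in at most a fraction $2^{-|T|}$ of the sets of size $N/2$. As $S$ varies, at least $2^{N/(20C)-1/4}$ different sets $T$ must therefore occur. Each is cut out of $v_1,\dots,v_N$ by a set of the form (4). By the Sauer–Shelah lemma [21], a class of VC dimension $v$ cuts out at most $(N+1)^v$ subsets of $N$ points. This is a contradiction for large $N$. ∎

### 5.4. Invertible States

*Proof of Theorem 4.* Start from the pairs $x=(\rho,\sigma)$ and $x'=(\rho',\sigma')$ of Section 5.1, without splitting their blocks. Thus $W=m^2$, and the number $n_0$ of Proposition 13 is polynomial in $N$. Put
$$
\epsilon=\kappa^{10},\qquad\delta=\frac{(\epsilon\kappa^2/W)^{2n_0}}{16n_0W},
$$
$$
\hat\rho=(1-\delta)\rho+\delta\sigma,\qquad\hat\rho'=(1-\epsilon)\rho'+\epsilon\sigma' .
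$$
The pairs $\hat x=(\hat\rho,\sigma)$ and $\hat x'=(\hat\rho',\sigma')$ consist of invertible states, keep the block structure, and have polynomial bit length. Clearly $x\succeq\hat x$ and $x'\succeq\hat x'$.

*The conversion survives.* Let $a\le k$ and $n_0\le n\le2n_0$. Apply a channel taking $x^n$ to $(x')^n$, and then replace each output independently by $\sigma'$ with probability $\epsilon$. The resulting channel $\mathcal C$ satisfies
$$
\mathcal C(\sigma^{\otimes n})=(\sigma')^{\otimes n},\qquad\mathcal C(\hat\rho^{\otimes n})=(\hat\rho')^{\otimes n}-Z,
$$
where $Z$ is Hermitian and traceless with $\|Z\|_1\le2n\delta$. Moreover, $X\mapsto\mathcal C(X)-\epsilon^n\operatorname{tr}[X](\sigma')^{\otimes n}$ is completely positive.

Let $\Pi$ project the first copy onto its null block, which has weight $q\ge1/(2W)$ in $\sigma$. The operator $F=(I-\Pi/q)/(1-\delta)$ satisfies
$$
\operatorname{tr}[F\sigma^{\otimes n}]=0,\qquad\operatorname{tr}[F\hat\rho^{\otimes n}]=1,\qquad\|F\|\le4W .
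$$
Since $\sigma'\ge(\kappa^2/W)I$, the choice of $\delta$ ensures $\epsilon^n(\sigma')^{\otimes n}\ge\|F\|\|Z\|I$. So $X\mapsto\epsilon^n\operatorname{tr}[X](\sigma')^{\otimes n}+\operatorname{tr}[FX]Z$ is completely positive: it measures $F$ and prepares a positive operator.

It follows that $X\mapsto\mathcal C(X)+\operatorname{tr}[FX]Z$ is a channel, and it takes $\hat x^n$ to $(\hat x')^n$. Taking products extends this to all $n\ge n_0$. As in [22], we also get $\hat xc\succeq\hat x'c$ with the invertible catalyst
$$
c=\frac1{n_0}\boxplus_{l=0}^{n_0-1}\hat x^{\,l}(\hat x')^{n_0-1-l}.
$$
Thus relations 2–5 hold.

*The obstruction survives.* Let $\tilde\rho$ be a state on the output space with $\|\tilde\rho-\rho'\|_1\le3\epsilon$. This includes all states near $\hat\rho'$. By Proposition 14(c), $\Phi(\tilde\rho,\sigma')\ge(1-\frac{\eta}{2W})\Phi(x')$. By Proposition 14(a), $\Phi(x')\le2W(\Phi(x')-1)$. Hence $\Phi(\tilde\rho,\sigma')-1\ge(1-\eta)(\Phi(x')-1)$, and (16) gives
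$$
\frac{\Phi(\hat x)-1}{\Phi(\tilde\rho,\sigma')-1}\le(1+8\eta)\frac{k+1/2}a .\tag{17}
$$
For $a\ge k+1$ this is less than $1$, and relations 2–5 fail as in Section 5.1. This proves coNP-hardness.

*The rate.* Let $r_k$ be the rate from $\kappa\hat x\boxplus(1-\kappa)(1,1)$ to $\kappa\hat x'\boxplus(1-\kappa)(1,1)$. These pairs have dimension at most $4N^2+3$.

If $k\ge a$, then $c$ catalyzes this conversion too, by distributivity. Any pair of distinct invertible states has a power that majorizes a given pair of invertible states: make a binary measurement and apply [8, Lemma 2.2]. So $c$ can be prepared from a fixed number of input copies and then reused, which gives $r_k\ge1$.

For every $k$, we have $\kappa(\Phi(\hat x')-1)\le1$ by Proposition 14(a). Hence (17) yields
$$
r_k\le\frac{\log\big(1+\kappa(\Phi(\hat x)-1)\big)}{\log\big(1+\kappa(\Phi(\hat x')-1)\big)}\le2\,\frac{\Phi(\hat x)-1}{\Phi(\hat x')-1}\le\frac{4k}a .
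$$

Given approximations of $r_1,\dots,r_N$ within a factor $F$, choose the least $k$ whose approximation is at least $1/F$. Then $a/(4F)\le k\le a$, so $k$ approximates $\operatorname{ind}(G)$ within a factor $4F$. The claim follows as in Section 5.2. ∎

## 6. Discussion

The difference between (1) and (3) can be seen in a single block. For two pure states, a monotone homomorphism depends only on their overlap, which is why one new exponent $z$ suffices in [4]. When the second state is mixed, the homomorphism can depend on the whole function $s\mapsto\langle\psi|\sigma^{-s}|\psi\rangle$, and the exponent becomes a measure. Lemma 11 shows that qubit pairs already resolve arbitrarily many independent features of this measure.

Our lower bounds have three limitations. First, the input pairs have nested supports, so the theorems say nothing about inputs whose supports intersect trivially. Second, the states have exponentially small eigenvalues, although $\sigma$ and $\sigma'$ are Gibbs states of Hamiltonians with polynomially bounded norm. We do not know whether the problems remain hard for polynomially bounded condition numbers. Third, the edges of the graph enter through the products $y_iy_j$, which need blocks of dimension three. Blocks of dimension two, the size provided by Jordan's lemma, remain open.
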